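# Restarted Bayesian Online Change-point Detection is Chaotic between Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Restarted Bayesian Online Change-point Detector (R-BOCPD) erases its data at each alarm, so a late detection leaves fewer observations for the next one. We ask where this feedback leads when the false-alarm level $\delta$ is small and the segment lengths are proportional to $\log(1/\delta)$. For any piece-wise stationary Bernoulli stream, we find the exact threshold for catching every change. We then follow the detector beyond this threshold, on a symmetric square wave with gap at most $1/3$. Throughout an explicit interval of tunings, the detector is chaotic. Its restarts follow an expanding map with Lyapunov exponent $\chi>0$, and two independent runs first disagree after $(1+o(1))\log\log(1/\delta)/(2\chi)$ changes, for almost every starting phase. Beyond this interval it goes blind. Keeping the winning forecaster at each restart removes the chaos.

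## 1. Introduction and related works

Alami et al. (2020) turned the Bayesian recursion of Fearnhead & Liu (2007) and Adams & MacKay (2007) into a detector by adding a restart rule. Their delay bound worsens as the number of observations between the last restart and the change decreases. On a stream with many changes, that number is itself determined by the previous delay. What happens when this dependence is iterated? In particular, if the stream is periodic, do the detections become periodic?

Existing guarantees for several changes suppress the feedback. They require changes of size $\Delta$ to be separated by a large enough multiple of $\Delta^{-2}\log(1/\delta)$ (Maillard, 2019; Besson et al., 2022; Yu et al., 2023), and Yu et al. show that this order is necessary. The closest work is by Gafni et al. (2026), who drop the separation assumption. They point out that a missed change contaminates the reference sample and may cause further misses, and they bound the resulting regret. To our knowledge, neither the exact separation threshold nor the behavior beyond it has been determined.

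Chaos is known in other systems with thresholds and resets, such as switched flows (Chase et al., 1993) and neuron models (Chacron et al., 2004). The mechanism found here, a slow drift interrupted by reinjections, is the intermittency of Pomeau & Manneville (1980).

Sections 2 and 3 give the setting and the algorithm, and Section 4 introduces the map from one restart to the next. Section 5 states the exact threshold (Theorem 1), the three phases on a square wave (Theorem 2) and the reproducibility horizon (Theorem 3). Section 6 illustrates them and Section 7 gives a remedy. All proofs are in the appendices.

## 2. Repeated change-point detection setting

**Definition 1** (Stream at scale $m$). Fix lengths $\ell_0,\dots,\ell_K>0$ and means $\theta_0,\dots,\theta_K\in(0,1)$, with gaps $\Delta_i=|\theta_i-\theta_{i-1}|>0$. The observations $x_t\sim\mathcal B(\mu_t)$ are independent. Segment $i$ consists of $\lceil \ell_i m\rceil$ consecutive observations of mean $\theta_i$. For $i\ge1$, its first instant $\tau_i$ is called change $i$.

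**Definition 2** (Square wave). The square wave of gap $\Delta$ is the infinite stream with $\theta_i=(1-(-1)^i\Delta)/2$, with $\ell_i=1$ for $i\ge1$, and with starting phase $\ell_0\in[1/2,1]$.

**Performance assessment.** We use three notions.

- Change $i$ is *caught* if an alarm falls in segment $i$, and *missed* otherwise.
- A run is *perfect up to $K$* if it has no alarm in segment $0$ and exactly one in each of segments $1,\dots,K$.
- The *reproducibility horizon* $N$ is the index of the first change caught by exactly one of two independent runs.

**Remark 1.** Alami et al. (2020, Section 7) handle a signal $y_t\in[0,1]$ by sampling $x_t\sim\mathcal B(y_t)$. Two executions of that procedure on the same noiseless signal are two independent runs in our sense.

**Notation 1.** We write $H$ for the binary entropy, $\mathrm{kl}$ for the Bernoulli divergence, and $n_{s:t}=t-s+1$. The scale $m$ is large. The positive constants $c,C$ may change from line to line. They do not depend on $m$ and, for the square wave, they do not depend on $K$.

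## 3. R-BOCPD and its noise-free score

The cumulative loss of the Laplace predictor on $x_s,\dots,x_t$ is
$$\widehat L_{s:t}=\log(n_{s:t}+1)+\log\binom{n_{s:t}}{x_s+\dots+x_t}.$$
Let $r$ be the last restart. R-BOCPD raises an alarm at the first $t$ at which some forecaster $s\in(r,t]$ outweighs forecaster $r$, that is,
$$\widehat L_{r:t}-\widehat L_{r:s-1}-\widehat L_{s:t}+\log\eta_{r,s,t}>0. \tag{1}$$
It then sets $r\leftarrow t+1$. We assume that, for fixed $\beta>0$ and $C_0$,
$$\big|\log(1/\eta_{r,s,t})-b\big|\le C_0\log(1+n_{r:t}),\qquad b=\beta m .$$
The false-alarm tuning of Alami et al. (2020, Theorem 2) has this form, with $b=2\alpha\log(1/\delta)$. Thus $\beta$ measures the confidence demanded relative to the length of a segment.

Define the *score* $S_{r,s,t}$ as $b$ plus the left side of (1), so that an alarm means $\max_sS_{r,s,t}>b$. With $\bar\mu_{s:t}$ the average of $\mu_s,\dots,\mu_t$, the *noise-free score* is
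$$G_{r,s,t}=n_{r:t}H(\bar\mu_{r:t})-n_{r:s-1}H(\bar\mu_{r:s-1})-n_{s:t}H(\bar\mu_{s:t}).$$

**Lemma 1** (Control of the noise). *For a large enough constant $C_1$, let*
$$\xi_{r,n}=\frac{C_1}{m}\Big(\log(1+n)+\max_{j\le n}\Big|\sum_{t=r}^{r+j-1}(x_t-\mu_t)\Big|\Big).$$
*Then $|S_{r,s,t}-G_{r,s,t}|\le m\xi_{r,n}$ whenever $n_{r:t}\le n$. For $n=O(m)$ and all $u>0$,*
$$\mathbb P(\xi_{r,n}>u)\le Ce^{-cmu^2}. \tag{2}$$
*The same bound holds conditionally on the past when $r$ is a restart time.*

The function $s\mapsto G_{r,s,t}$ is convex between consecutive changes, because $(n,z)\mapsto nH(z/n)$ is concave. It vanishes at both ends of the window. Its maximum is therefore attained at a change, if the window contains one. Venkatraman (1992) made the same observation for CUSUM.

For $xm$ observations of mean $\theta_{i-1}$ followed by $ym$ of mean $\theta_i$, this maximum equals $mJ_i(x,y)$, where
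$$J_i(x,y)=\min_\mu\big\{x\,\mathrm{kl}(\theta_{i-1},\mu)+y\,\mathrm{kl}(\theta_i,\mu)\big\}.$$
The minimizer is the pooled mean. The function $J_i$ is Lipschitz and increasing in each argument.

## 4. The restart map

### 4.1. Introducing the phase

On the square wave, all the $J_i$ equal one symmetric function $J$. Put $g(x)=J(x,1)$. Differentiation gives
$$\partial_xJ(x,y)=2\Delta^2F\Big(\frac{y}{x+y}\Big),\qquad F(w)=\int_0^w\frac{2v\,dv}{1-\Delta^2(2v-1)^2}. \tag{3}$$
In particular, $g'\ge c$ and $g''\le-c$ on $[0,2]$.

An alarm has *phase* $a$ if $am$ observations remain in its segment. After it, the largest noise-free score of a window of length $um$ is $m\Phi_a(u)$. We have $\Phi_a(u)=0$ for $u\le a$ and, for $d\in[0,1]$,
$$\begin{aligned}\Phi_a(a+d)&=J(a,d),\\ \Phi_a(a+1+d)&=\max\{g(a+d)-g(d),\ g(a+d)-g(a)\}.\end{aligned} \tag{4}$$
The two entries of the maximum come from splitting at the first and at the second change.

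The function $g(a)$ increases and $g(1+a)-g(a)$ decreases. They cross at a unique $a_\dagger\in(0,1)$. Our two thresholds are
$$\beta_1=\mathrm{kl}\Big(\frac{1+\Delta}2,\frac12\Big)=\frac{g(1)}2,\qquad \beta_2=g(a_\dagger)=\frac{g(1+a_\dagger)}2 .$$
They satisfy $\beta_1<\beta_2<2\beta_1$.

### 4.2. Introducing the two branches

**Definition 3** (Restart map). Let $\beta_1<\beta<2\beta_1$ and $a_*=g^{-1}(\beta)$.

- *Catch.* On $I_1=[a_*,1]$, let $f_1(a)=1-D(a)$, where $J(a,D(a))=\beta$.
- *Miss, then catch.* On the interval $I_2=\{a\in[0,a_*]:g(1+a)-g(a)\ge\beta\}$, let $f_2(a)=1-d$, where $g(a+d)-g(a)=\beta$.

The restart map $f$ equals $f_1$ on $I_1$ and $f_2$ on $I_2\setminus I_1$. The set $I_0=[0,1]\setminus(I_1\cup I_2)$ is called the *hole*.

Both branches are smooth, with values in $[0,1-a_*]$. The first increases and the second decreases. Always $I_2\subset[0,a_\dagger]$, and the hole is empty exactly when $\beta\le\beta_2$.

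Taking $\mu=1/2$ gives $J(x,y)\le(x+y)\beta_1$. Hence
$$f_1(a)\le a-(\beta/\beta_1-1). \tag{5}$$
Each catch thus comes later in its segment than the previous one, until a change is missed.

## 5. Performance guarantees and their breakdown

### 5.1. Sharp analysis of R-BOCPD

The first result holds for every stream.

**Theorem 1** (Exact threshold). *Let*
$$\beta^\star=\max_{d}\ \min_{1\le i\le K}J_i(\ell_{i-1}-d_{i-1},\,d_i),$$
*where $d_0=0$ and $d_i\in[0,\ell_i]$. With probability at least $1-Ce^{-cm}$, R-BOCPD is perfect up to $K$ if $\beta<\beta^\star$, and misses a change if $\beta>\beta^\star$.*

*Moreover, let $v_-\le v_+$ be the extreme values of $\mu(1-\mu)$ on $[\min_i\theta_i,\max_i\theta_i]$. Then*
$$\frac1{2v_+\Omega}\le\beta^\star\le\frac1{2v_-\Omega},\qquad \Omega=\max_{u\ne0,\ u_0=u_{K+1}=0}\frac{\sum_{i=0}^K(u_{i+1}-u_i)^2/\ell_i}{\sum_{i=1}^K\Delta_i^2u_i^2}.$$

**Discussion about the threshold.** The number $\Omega$ is the top eigenvalue of a string carrying a mass $\Delta_i^2$ at each change (Gantmacher & Krein, 2002). The ratio of the two bounds tends to one as the means approach a common value in $(0,1)$. Unlike the usual separation conditions, the exact condition couples all the changes.

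**Theorem 2** (Three phases). *Consider the square wave with $0<\Delta\le1/3$.*

*(a) Locked phase. If $\beta<\beta_1$, R-BOCPD is perfect up to $K$ with probability at least $1-CKe^{-cm}$.*

*(b) Chaotic phase. Let $\beta_1<\beta<\beta_2$. With probability at least $1-CKe^{-cm}$, among the first $K$ changes R-BOCPD never misses two in a row and never catches more than $2\beta_1/(\beta-\beta_1)$ in a row. Moreover,*
$$\mathbb P(N>K)\le C\sqrt m\,e^{-cK}\qquad\text{for all }K\le m. \tag{6}$$

*(c) Blind phase. Let $\beta>\beta_2$. For almost every $\ell_0$, there is an integer $k_0$, independent of $m$, with the following property. With probability at least $1-Ce^{-cm}$, R-BOCPD raises exactly $k_0$ alarms during the first $e^{cm}$ observations.*

**Theorem 3** (Reproducibility horizon). *In the chaotic phase, $f$ has a unique absolutely continuous invariant probability $\nu$. Its Lyapunov exponent per change,*
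$$\chi=\frac{\int\log|f'|\,d\nu}{1+\nu(I_2)},$$
*is positive. For almost every $\ell_0$,*
$$\frac{N}{\log b}\longrightarrow\frac1{2\chi}\quad\text{in probability as }m\to\infty .$$

**Discussion about unpredictability.** Suppose an observer knows the means, the change times and the tuning, and guesses which of the first $K\le m$ changes will be caught. If the guess is right with probability $p$, two runs agree with probability at least $p^2$. By (6), $p\le Cm^{1/4}e^{-cK/2}$.

**Discussion about the confidence level.** In the locked phase, two runs agree on exponentially many changes in $b$. In the chaotic phase, they agree on logarithmically many. At fixed $\beta$, reproducing $K$ decisions therefore requires $\delta$ to be doubly exponentially small in $K$.

### 5.2. Sketch of proof

The map $f$ is not expanding in the Euclidean metric. However, $D$ is an involution, which lets us compare a run of catches with its time reversal. This shows that such a run expands enough to compensate for any contraction at the next miss.

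**Lemma 2** (Expansion). *Let $\Delta\le1/3$ and $\beta_1<\beta<2\beta_1$. There are $\lambda>1$ and a measurable $\rho:[0,1]\to[c,C]$ such that $\rho(f(a))|f'(a)|\ge\lambda\rho(a)$ on $I_1\cup I_2$. Hence $\varphi(a)=\int_0^a\rho$ satisfies*
$$|\varphi(f_j(a))-\varphi(f_j(\tilde a))|\ge\lambda|\varphi(a)-\varphi(\tilde a)|\qquad(a,\tilde a\in I_j).$$

The next three lemmas concern the chaotic phase. A *step* leads from one restart $r$ to the next, and its *noise* is $\xi=\xi_{r,3m}$.

**Lemma 3** (One step). *There is $\varepsilon_0>0$ such that a step from phase $a$ with $\xi\le\varepsilon_0$ ends $j\in\{1,2\}$ segments later, at a phase $a'$, and is of one of two kinds.*

- *Regular: $|a-\bar a|+|a'-f_j(\bar a)|\le C\xi$ for some $\bar a\in I_j$.*
- *Late: $j=2$, $g(a)\ge\beta-\xi$, and $|a-a_*|+(1-a')\le C\xi$.*

The noise is also large enough to push two runs apart.

**Lemma 4** (Early alarms). *For each $R>0$ there is $c_R>0$ such that the following holds for large $m$ and every phase $a$. With probability at least $c_R$, the next alarm comes no later than the first $u\in\frac1m\mathbb N$ with $\Phi_a(u)\ge\beta-R/\sqrt m$.*

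Consider two independent runs, with phases $a_k,\tilde a_k$ after their $k$-th alarms. Let $\mathcal F_k$ be their history up to these alarms. Let $E_k$ be the event that their first $k$ alarms exist and fall pairwise in the same segments. Put $y_0=\varphi(1)-\varphi(1-a_*)$ and
$$Y_k=|\varphi(a_k)-\varphi(\tilde a_k)|,\qquad W_k=\frac{\mathbb I\{E_k\}}{\min\{\max(Y_k,R/\sqrt m),\,y_0/2\}}.$$

**Lemma 5** (Separation). *There are $R>0$ and $q\in(0,1)$ such that $\mathbb E[W_{k+i}\mid\mathcal F_k]\le Cq^iW_k$ for all $k,i\ge0$.*

Lemma 5 gives (6). Theorem 3 then measures the time needed for a perturbation of size $m^{-1/2}$ to become macroscopic, as in the escape from an unstable equilibrium (Kifer, 1981).

## 6. Closed-form illustration

Let $\Delta\to0$ with $\kappa=2\Delta^2m/b$ fixed. By (3), $J(x,y)/(2\Delta^2)\to xy/(x+y)$. The restart map converges to
$$f_1(a)=1-\frac a{\kappa a-1},\qquad f_2(a)=1-\frac{(1+a)^2}{\kappa-1-a},\qquad a_*=\frac1{\kappa-1}.$$
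Since $a_\dagger\to\sqrt2-1$, the phases become:

| Range | Phase |
|---|---|
| $\kappa>4$ | locked |
| $2+\sqrt2<\kappa<4$ | chaotic |
| $\kappa<2+\sqrt2$ | blind |

One might expect an overloaded detector to settle on catching every second change. This pattern does exist: it is the fixed point $(\kappa-2)/(\kappa+2)$ of $f_2$. It is unstable for every $\kappa\in(2,4)$, because the slope there is $-4(\kappa+1)/\kappa^2<-1$.

## 7. Extension to other detectors and restart rules

The proofs use only that the score equals the Bernoulli generalized likelihood ratio statistic up to $O(\log(1+n_{r:t}))$. Theorems 1–3 therefore also hold for the restarted test of Besson et al. (2022) with threshold $\log(n^{3/2}/\delta)$.

The chaos comes from the restart rule. Consider the variant that, at an alarm, sets $r$ to the index of the heaviest forecaster and resumes testing at time $t+1$. Restarting at the estimated change is a familiar practice (see Ross, 2015).

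**Proposition 1** (Keeping the winner). *On the square wave, if $\beta<g(\ell_0)$, this variant is perfect up to $K$ with probability at least $1-CKe^{-cm}$.*

Appendix B shows that $a_\dagger<1/2$ for $\Delta\le1/3$, so this range contains the whole chaotic phase. For $\ell_0=1$ it is $\beta<2\beta_1$, twice the range of the locked phase.

## 8. Conclusion and future work

We found the exact point at which R-BOCPD stops catching every change. On a square wave, it then passes through a chaotic phase before going blind.

The results are asymptotic, and we have not estimated how large $m$ must be. They do not cover the boundary values of $\beta$, or the tuning $\eta_{r,s,t}=1/n_{r:t}$, for which $b=0$. In Theorems 2 and 3, the restriction $\Delta\le1/3$ enters only through Lemma 2. Removing it, and classifying the periodic streams that have a chaotic phase, remain open.

## A. Proofs of Lemma 1 and Theorem 1

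**Proof of Lemma 1.** We have $e^{nH(k/n)}/(n+1)\le\binom nk\le e^{nH(k/n)}$. Hence $|S-\widehat G|\le C\log(1+n_{r:t})$, where $\widehat G$ is $G$ computed with empirical means.

Next, $|H(p)-H(p')|\le C|p-p'|$ for all $p\in[0,1]$ when $p'$ stays in a compact subset of $(0,1)$. Applying this to the three terms of $\widehat G-G$ gives the first claim. Hoeffding's maximal inequality gives (2). It applies after a restart because alarms are stopping times. ∎

**Proof of Theorem 1.** Fix a small $\varepsilon>0$, and let $n$ be twice the largest segment size. By (2) and a union bound, $\xi_{r,n}\le\varepsilon$ for all $r$, except with probability $CKe^{-cm}$. On this event, no alarm occurs while the window lies inside one segment.

Let $\beta<\beta^\star$, and take an optimal $d$. Suppose that change $i-1$ was caught within $\lceil d_{i-1}m\rceil$ observations, or that $i=1$. The window then contains at least $(\ell_{i-1}-d_{i-1})m-1$ observations before $\tau_i$. After $\lceil d_im\rceil$ more, the score would be at least $(\beta^\star-\varepsilon)m-C>b$. So change $i$ is caught by then, and the run is perfect by induction.

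Conversely, suppose all changes are caught. The actual delays, divided by $m$, are then within $1/m$ of an admissible $d$ with $J_i(\ell_{i-1}-d_{i-1},d_i)\ge\beta-\varepsilon-C/m$ for all $i$. This is impossible if $\beta>\beta^\star$ and $\varepsilon$ is small.

We turn to the spectral bounds. By Taylor's formula, $J_i(x,y)=\frac{\Delta_i^2}{2v}\big(\frac1x+\frac1y\big)^{-1}$ for some $v\in[v_-,v_+]$. It therefore suffices to prove
$$\min_d\max_i\frac{Q_i(d)}{\Delta_i^2}=\Omega,\qquad Q_i(d)=\frac1{\ell_{i-1}-d_{i-1}}+\frac1{d_i}.$$
Replace $u_i$ by $(-1)^iu_i$ in the definition of $\Omega$. The Perron–Frobenius theorem gives $u_1,\dots,u_K>0$ with
$$\frac{u_{i-1}+u_i}{\ell_{i-1}}+\frac{u_i+u_{i+1}}{\ell_i}=\Omega\Delta_i^2u_i .$$
The choice $d_i=\ell_iu_i/(u_i+u_{i+1})$ gives $Q_i=\Omega\Delta_i^2$ for all $i$. For any other $d$, the Cauchy–Schwarz inequality gives
$$\sum_iu_i^2Q_i(d)\ge\sum_{i=0}^K\frac{(u_i+u_{i+1})^2}{\ell_i}=\Omega\sum_i\Delta_i^2u_i^2 .$$
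Hence $Q_i(d)\ge\Omega\Delta_i^2$ for some $i$. ∎

## B. Proof of Lemma 2

**Step 1: elementary bounds.** Put $A(w)=F(w)/w^2$. Since $\Delta^2\le1/9$, the integrand in (3) lies between $2v$ and $2v(1+(2v-1)^2/8)$. Therefore
$$1\le A(w)\le1+\tfrac18\big(2w^2-\tfrac83w+1\big).$$
Thus $A\le9/8$ on $(0,1]$ and $A\le25/24$ on $[1/3,1]$. By (3),
$$g(y)-g(x)=2\Delta^2\int_{1/(1+y)}^{1/(1+x)}A(w)\,dw. \tag{7}$$
This yields $g(1/2)\ge2\Delta^2\cdot\frac13>2\Delta^2\cdot\frac5{18}\ge g(3/2)-g(1/2)$. So $a_\dagger<1/2$ and $I_2\subset[0,1/2]$.

Also $\beta>\beta_1\ge\Delta^2/2$. Hence (7) shows that
$$g(y)-g(x)=\beta,\quad 0\le x<y\le2\quad\Longrightarrow\quad\frac1{1+x}-\frac1{1+y}\ge0.24 . \tag{8}$$
Taking $x=0$ gives $a_*>0.3$.

**Step 2: a miss.** Let $a\in I_2$ and $d=1-f_2(a)$. Put $w_1=1/(1+a)$, $w_2=1/(1+a+d)$ and $z=w_1/w_2=1+d/(1+a)$. By (8), $z\ge(0.76-0.24a)^{-1}>1.3$. Implicit differentiation gives
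$$|f_2'(a)|=\frac{F(w_1)-F(w_2)}{F(w_2)}\ge\frac{w_1^2-w_2^2}{\frac{25}{24}w_2^2}=0.96(z^2-1).$$
We use this in two ways. First we bound the convex function $(0.76-0.24a)^{-2}$ by its tangent at $0$. Then we write $z^2-1=(z+1)d/(1+a)$. The results are
$$|f_2'(a)|\ge0.702+1.04a,\qquad |f_2'(a)|\ge\frac{0.96\cdot2.3}{1.5}\,d=1.472\,d .$$

Let $\omega(a)=\max(1-a,0.7)$. The first bound gives $|f_2'(a)|\,\omega(a)\ge0.702$. Indeed, on $[0,0.3]$ the concave function $(0.702+1.04a)(1-a)$ has end values $0.702$ and $0.7098$, and beyond $0.3$ the bound increases. The second bound gives $|f_2'(a)|\,\omega(a)\ge1.03\,d$. Together,
$$|f_2'(a)|\,\omega(a)\ge1.002\max(d,0.7)=1.002\,\omega(f_2(a)). \tag{9}$$

**Step 3: a run of catches.** Let $p_0\in[a_*,1-a_*]$ and $p_{k+1}=f_1(p_k)$. By (5), there is a first $n$ with $p_n<a_*$. We claim that
$$(f_1^n)'(p_0)\ge\frac{1-p_n}{p_0}. \tag{10}$$

By (3), $f_1'(x)=\pi(D(x)/x)$, where $\pi(y)=F(w)/F(1-w)$ and $w=y/(1+y)$. Clearly $\pi(1/y)=1/\pi(y)$. Since $F'(w)/F(w)\ge16/(9w)$,
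$$\frac{d\log\pi}{d\log y}=w(1-w)\Big(\frac{F'(w)}{F(w)}+\frac{F'(1-w)}{F(1-w)}\Big)\ge\frac{16}9 .$$
So $\pi(y)/y$ increases. It follows that
$$\pi(y)\pi(y')=\frac{\pi(y)}{\pi(1/y')}\ge yy'\qquad\text{whenever }yy'\ge1. \tag{11}$$

Put $d_k=D(p_k)=1-p_{k+1}$ for $k<n$. Since $J$ is symmetric, $D$ is an involution of $I_1$. Hence $f_1(d_k)=1-p_k=d_{k-1}$ for $k\ge1$, so $d_{n-1},\dots,d_0$ is also an orbit of $f_1$. It starts higher than the first orbit, because $d_{n-1}>1-a_*\ge p_0$. As $f_1$ increases, $d_{n-1-k}\ge p_k$ for all $k<n$.

Apply (11) to $y=d_k/p_k$ and $y'=d_{n-1-k}/p_{n-1-k}$. Multiplying over $k$ and taking the square root gives
$$(f_1^n)'(p_0)\ge\prod_{k<n}\frac{d_{n-1-k}}{p_k}\ge\frac{d_{n-1}}{p_0},$$
which is (10).

**Step 4: the metric.** Set $\rho_0=1/\omega$ on $[0,a_*)$. Extend it to $I_1$ by $\rho_0(x)=\rho_0(f_1(x))f_1'(x)$. By (5) this recursion has bounded depth, so $\rho_0$ is bounded above and below.

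For $p_0\in[a_*,1-a_*]$, (10) gives
$$\rho_0(p_0)\ge\frac{1-p_n}{p_0\,\omega(p_n)}\ge\frac1{0.7}.$$
The last inequality uses $p_0\le0.7$ if $p_n\le0.3$, and $1-p_n\ge p_0$ otherwise. Thus $\rho_0\ge1/\omega$ on the range of $f_2$.

By (9), $f_2$ expands $\rho_0$ by a factor of at least $1.002$, while $f_1$ preserves it. Finally let $\rho(a)=\rho_0(a)e^{-a/1000}$. Then $f_2$ expands $\rho$ by at least $1.002e^{-0.001}>1$. By (5), $f_1$ expands it by at least $e^{(\beta/\beta_1-1)/1000}>1$. ∎

## C. Proofs of Lemmas 3–5

**Proof of Lemma 3.** We have $\max\{g(a),g(1+a)-g(a)\}\ge\beta_2>\beta+\xi$. So the alarm occurs at a window length $um$ with $a<u\le a+2$. By Lemma 1, $\Phi_a(u)\ge\beta-\xi$, and $\Phi_a\le\beta+\xi$ at earlier multiples of $1/m$. As $\Phi_a$ is Lipschitz and $\xi\ge1/m$, we get $|\Phi_a(u)-\beta|\le C\xi$.

Suppose $u=a+d$ with $d\le1$. Then $g(a)\ge J(a,d)\ge\beta-\xi$, so $\bar a=\max(a,a_*)$ is within $C\xi$ of $a$. Since $\partial_dJ(\bar a,d)\ge c$, we obtain $|d-D(\bar a)|\le C\xi$. The step is regular.

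Suppose $u=a+1+d$ with $d>0$. Then $g(a)\le\beta+\xi$, so $\bar a=\min(a,a_*)$ is within $C\xi$ of $a$. If the maximum in (4) equals $g(a+d)-g(a)$, the step is regular because $g'\ge c$. Otherwise, $g''\le-c$ gives
$$\beta-\xi\le g(a+d)-g(d)\le g(a)-cad\le\beta+\xi-cad .$$
Hence $|a-a_*|\le C\xi$ and $d\le C\xi$, and the step is late. ∎

**Proof of Lemma 4.** Let $\mathbb Q$ be the law of the next $3m$ observations when the gap is replaced by $\Delta(1+v/\sqrt m)$. Each expression in (4) is an integral of $2\Delta^2F$, and $F$ increases with the gap. So the replacement multiplies $\Phi_a$ by at least $1+2v/\sqrt m$.

Let $B$ be the event that the noise, measured from the new means, is below $C_2/\sqrt m$. By (2), $\mathbb Q(B)\ge1/2$ for large $m$, with $C_2$ independent of $v$. Take $v=(R+C_2)/\beta$. On $B$, the largest score at the stated time, divided by $m$, exceeds
$$(1+2v/\sqrt m)(\beta-R/\sqrt m)-C_2/\sqrt m\ge\beta .$$
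So an alarm has occurred by then. By the Cauchy–Schwarz inequality,
$$\mathbb P(B)\ge\frac{\mathbb Q(B)^2}{\mathbb E[(d\mathbb Q/d\mathbb P)^2]}\ge\tfrac14(1+Cv^2/m)^{-3m}\ge c_R .\qquad∎$$

**Proof of Lemma 5.** Let $\Xi_k$ be a large constant times the sum of the noises of the two steps following the $k$-th alarms. On $E_{k+1}$,
$$Y_{k+1}\ge\min(\lambda Y_k,y_0)-\Xi_k . \tag{12}$$
Indeed, if both steps are regular, Lemma 2 gives the stronger bound $Y_{k+1}\ge\lambda Y_k-\Xi_k$. If exactly one is late, then $Y_{k+1}\ge y_0-\Xi_k$. If both are late, or if a noise exceeds $\varepsilon_0$, the right side of (12) is nonpositive.

Put $\lambda_1=(1+\lambda)/2$ and $y_1=y_0/(2\lambda)$. We condition on $\mathcal F_k$, assume $E_k$, and distinguish three cases.

*Case 1: $R/\sqrt m\le Y_k\le y_1$.* If $\Xi_k\le(\lambda-\lambda_1)Y_k$, then $W_{k+1}\le W_k/\lambda_1$. In any event $W_{k+1}\le\sqrt m/R$. With $z=\sqrt m\,Y_k\ge R$, (2) gives
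$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le\big(\lambda_1^{-1}+C(z/R)e^{-cz^2}\big)W_k .$$
Fix $R$ so large that this factor is at most $1-c$ for all $z\ge R$, and that $\mathbb P(\xi>R/\sqrt m)\le1/2$.

*Case 2: $Y_k<R/\sqrt m$.* Here $W_{k+1}\le W_k$ always. With probability at least $c_{R'}/2$, the first run is early in the sense of Lemma 4 with parameter $R'$, and the second has noise at most $R/\sqrt m$. The values of $\Phi$ at the two alarms then differ by at least $(R'-R)/\sqrt m-C/m$.

On $E_{k+1}$, these values are given by the same line of (4), so they differ by at most $C(Y_k+Y_{k+1})$. For a large fixed $R'$, this forces $Y_{k+1}\ge2R/\sqrt m$. Thus $W_{k+1}\le W_k/2$ with probability at least $c$, and the expectation again contracts by a factor $1-c$.

*Case 3: $Y_k>y_1$.* Fix $n$ with $\lambda_1^ny_1>\varphi(1)$. Except with probability $Ce^{-cm}$, the next $n$ steps of both runs have noise below a small constant. Then, while the runs agree, (12) gives $Y_{k+i+1}\ge\min(\lambda_1Y_{k+i},y_0/2)$. So $W_{k+i}\le W_k$ for $i\le n$. If in addition no step is late, $E_{k+n}$ would imply $Y_{k+n}\ge\lambda_1^ny_1>\varphi(1)$, which is impossible. In that case $W_{k+n}=0$.

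Call a step *flagged* if it ends two segments later at a phase above $1-a_*/2$. Every late step with small noise is flagged. From any phase $a$, a step is unflagged with probability at least $\min(c_R,1/2)$. This follows from Lemma 4 if $g(a)\ge\beta-R/\sqrt m$. Otherwise, by Lemma 3, a flagged step requires $\xi>R/\sqrt m$.

Hence none of the $2n$ steps is flagged with probability at least $c$. Since $W_k\ge2/y_0$, we obtain
$$\mathbb E[W_{k+n}\mid\mathcal F_k]\le(1-c)W_k+C\sqrt m\,e^{-cm}\le(1-c/2)W_k .$$

In all three cases, a single step multiplies the conditional expectation by at most $1+o(1)$. Therefore $n$ steps always contract it by a fixed factor below one. Iterating proves the lemma. ∎

## D. Proofs of Theorems 2 and 3

We use the following result.

**Theorem** (Lasota & Yorke, 1973). *Let $T:[0,1]\to[0,1]$ be piecewise $C^2$ with finitely many pieces. Assume $\inf|T'|>0$, and $\inf|(T^n)'|>1$ for some $n$. For every probability density, the Cesàro means of its push-forwards converge in $L^1$ to an invariant density of bounded variation.*

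### D.1. Theorem 2(a) and (b)

For (a), take $d_i=1/2$ for $i\ge1$ in the proof of Theorem 1, and note that $J(1/2,1/2)=\beta_1$.

For (b), the first $K$ steps have noise below a small constant, except with probability $CKe^{-cm}$. By Lemma 3, each of them advances by one or two segments, so no two consecutive changes are missed. Put $\gamma=\beta/\beta_1-1\in(0,1)$. By (5), a step of one segment lowers the phase by at least $\gamma-C\xi$. So a run of catches has length at most $1+1/(\gamma-C\max\xi)\le2/\gamma$.

If both runs have such small noise and $N>K$, then $E_{\lfloor K/2\rfloor}$ holds. By Lemma 5,
$$\mathbb P(E_k)\le(y_0/2)\,\mathbb EW_k\le C\sqrt m\,q^k.$$
Adding $CKe^{-cm}$ gives (6) for $K\le m$. ∎

### D.2. Theorem 2(c)

If $\beta\ge2\beta_1$, set $I_0=(0,1)$ and skip Step 1.

**Step 1: almost every orbit enters the hole.** The intervals $I_1$ and $I_2$ are now disjoint. Let $X$ be the closed set of points whose orbits stay in $I_1\cup I_2$. An interval contained in $X$ lies in one branch, and its image is an interval of $X$ whose $\varphi$-length is at least $\lambda$ times larger. So $X$ contains no interval.

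Extend $f$ to $I_0$ by finitely many affine pieces, steep enough that the inequality of Lemma 2 persists. Suppose $X$ has positive measure. The Lasota–Yorke theorem, applied to the uniform density on $X$, gives a density of bounded variation carried by $X$. Such a density is positive on an interval, a contradiction.

So for almost every $\ell_0$, the orbit avoids the endpoints of the branches and enters $I_0$ after some number $k_0$ of steps. By (4) and Lemma 1, a step from near an interior point $a$ of $I_j$ ends near $f_j(a)$ when the noise is small. Hence, except with probability $Ce^{-cm}$, the $k_0$-th alarm has its phase in a fixed compact subset of $I_0$.

**Step 2: the noise-free score stays low.** We show that for all $u$,
$$\Phi_a(u)\le\max\{\beta_1,\ g(a),\ g(1+a)-g(a)\}. \tag{13}$$
The right side is below $\beta$ when $a\in I_0$.

Let $\phi(z)=\log2-H((1+\Delta z)/2)$. This function is even and convex, with $\phi(0)=0$ and $\phi(1)=\beta_1$. Split the window at a change. In units of $m$, let $n_1,n_2$ be the lengths of the two blocks. Let $e_1,e_2$ be their excesses of observations at the initial level over observations at the other level. Then
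$$G/m=n_1\phi(e_1/n_1)+n_2\phi(e_2/n_2)-(n_1+n_2)\,\phi\Big(\frac{e_1+e_2}{n_1+n_2}\Big).$$
For some $d\in[0,1]$ we have $n_2\ge d$, and one of the following holds:

- $(e_1,e_2)=(a,-d)$ and $n_1\ge a$;
- $(e_1,e_2)=(a-1,d)$ and $n_1\ge1+a$.

Fix $e_1,e_2$. The function $\phi(z)-z\phi'(z)$ decreases in $|z|$. So $\partial G/\partial n_1$ has the sign of $|e_1+e_2|\frac{n_1}{n_1+n_2}-|e_1|$, which is nondecreasing in $n_1$. Thus $G/m$ is largest either at the least allowed $n_1$ or as $n_1\to\infty$. In the second case its limit is $n_2\phi(e_2/n_2)\le|e_2|\beta_1\le\beta_1$.

The same argument applies to $n_2$. When both lengths are least, $G/m$ equals $J(a,d)$ or $g(a+d)-g(a)$. This proves (13).

**Step 3: the noise stays low.** Consider the $e^{cm}$ observations after the $k_0$-th alarm. By Hoeffding's inequality, every block among them, of size $n$ and empirical mean $\hat\mu$, satisfies $n(\hat\mu-\bar\mu)^2\le\varepsilon^2m$, except with probability $2e^{2cm-2\varepsilon^2m}$.

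Bound $\widehat G$ by the sum of $n\,\mathrm{kl}(\hat\mu,p)$ over its two blocks, with $p=\bar\mu_{r:t}$. We have
$$\mathrm{kl}(\hat\mu,p)=\mathrm{kl}(\bar\mu,p)+\mathrm{kl}(\hat\mu,\bar\mu)+(\hat\mu-\bar\mu)(\operatorname{logit}\bar\mu-\operatorname{logit}p).$$
By Pinsker's inequality, $n(\bar\mu-p)^2\le G$ for each block. Hence
$$S\le G+C\varepsilon^2m+C\varepsilon\sqrt{mG}+C\log(1+e^{cm}).$$
By Step 2, this is below $b$ if $\varepsilon$ and then $c$ are small. No further alarm occurs. ∎

### D.3. Theorem 3

**Step 1: the invariant measure.** Lemma 2 gives $|(f^n)'|\ge c\lambda^n$, so the Lasota–Yorke theorem applies to $f$. For uniqueness we follow Li & Yorke (1978). An invariant density has bounded variation, so it is positive on an interval, and hence almost everywhere on the images of that interval. These images grow until one contains $a_*$ in its interior. So no two invariant densities are mutually singular.

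Two distinct invariant densities would produce such a pair, namely the normalized positive and negative parts of their difference. Thus $\nu$ is unique, and therefore ergodic. Also $\Lambda:=\int\log|f'|\,d\nu\ge\log\lambda>0$.

The density of $\nu$ is bounded, so Birkhoff's theorem applies to $\log|f'|$, to the indicator of $I_2$ and to $\log|a-a_*|$. The exceptional set is $\nu$-null and, up to a countable set, forward invariant. It is also Lebesgue-null, since otherwise it would carry a second invariant density.

Fix $\ell_0$ outside this set. Put $z_k=f^k(\ell_0)$ and $M_k=|(f^k)'(\ell_0)|$. Uniformly for $i\le k\le C\log m$,
$$M_k/M_i=e^{(k-i)\Lambda}m^{o(1)},\qquad|z_k-a_*|\ge m^{-o(1)}. \tag{14}$$

Fix a small $\varepsilon>0$, and let $k_1=\lceil\varepsilon\log m\rceil$ and $k_2=\lfloor(1-\varepsilon)\log m/(2\Lambda)\rfloor$. With probability tending to one, the first $\log^2m$ steps of both runs have noise at most $\zeta=m^{-1/2}\log m$. The constants below do not depend on $\varepsilon$.

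**Step 2: agreement up to $k_2$.** We show by induction that $|a_k-z_k|\le m^{-\varepsilon/3}$ for $k\le k_2$. Suppose this holds up to some $k<k_2$. By (14) and Lemma 3, the next step is regular and uses the branch of $z_k$. Hence
$$|a_{k+1}-z_{k+1}|\le|f'(z_k)|(1+Cm^{-\varepsilon/3})|a_k-z_k|+C\zeta .$$
Iterating this bound gives
$$|a_{k+1}-z_{k+1}|\le C\zeta\sum_{i\le k+1}\frac{M_{k+1}}{M_i}\le m^{-\varepsilon/2+o(1)},$$
which closes the induction. The same holds for the second run. So $E_{k_2}$ holds, and the $k_2$-th alarms fall in a segment of index $(1+\nu(I_2)+o(1))k_2$.

**Step 3: disagreement soon after.** Let $\varepsilon'=\frac\varepsilon2\log(1/q)$. By Lemma 5 and Markov's inequality,
$$\mathbb P\big(E_{k_1},\,Y_{k_1}\le m^{\varepsilon'-1/2}\big)\le Cm^{\varepsilon'}q^{k_1}\to0 .$$
For $k_1\le k<k_2$, Step 2 gives
$$|a_{k+1}-\tilde a_{k+1}|\ge|f'(z_k)|(1-Cm^{-\varepsilon/3})|a_k-\tilde a_k|-C\zeta .$$
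Therefore, by (14), with probability tending to one,
$$Y_{k_2}\ge c\,\frac{M_{k_2}}{M_{k_1}}\big(c\,m^{\varepsilon'-1/2}-m^{-1/2+o(1)}\big)\ge m^{-C\varepsilon}.$$

When this holds, Lemma 5 gives $\mathbb P(E_{k_2+i}\mid\mathcal F_{k_2})\le Cq^im^{C\varepsilon}$. This tends to zero for $i=\lceil C'\varepsilon\log m\rceil$ with $C'$ large. Each step advances by one or two segments, so with probability tending to one,
$$(1+\nu(I_2)-o(1))k_2\le N\le(1+\nu(I_2)+o(1))k_2+2i .$$
Divide by $\log b\sim\log m$ and let $\varepsilon\to0$. ∎

## E. Proof of Proposition 1

Fix a small $\gamma>0$, and then $\varepsilon\le\gamma\beta/4$. Except with probability $CKe^{-cm}$, we have $\xi_{r,3m}\le\varepsilon$ for all $r$ in segments $0,\dots,K$.

Suppose that the last alarm fell in segment $i-1$ and set $r$ within $\gamma m$ of $\tau_{i-1}$, or that $i=1$ and $r=1$. During the rest of segment $i-1$, all noise-free scores are at most $C\gamma m$, so there is no alarm. At the end of segment $i$, the split at $\tau_i$ would score at least $(g(\ell_0)-C\gamma-\varepsilon)m>b$. So an alarm occurs at some time $t$ in segment $i$.

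The function $s\mapsto G_{r,s,t}$ is convex between changes and vanishes at both ends of the window. It is at most $C\gamma m$ for $s\le\tau_{i-1}$. Its maximum, which is at least $(\beta-\varepsilon)m$, is therefore attained at $\tau_i$. By convexity,
$$G_{r,s,t}\le G_{r,\tau_i,t}-\tfrac\beta2|s-\tau_i|$$
on the two pieces adjacent to $\tau_i$.

The heaviest forecaster $\hat s$ satisfies $G_{r,\hat s,t}\ge G_{r,\tau_i,t}-2\varepsilon m$. Hence $|\hat s-\tau_i|\le4\varepsilon m/\beta\le\gamma m$, and the induction continues. ∎
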